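# Sharp Semilocal Convergence Conditions for a Third Order Newton-Type Method Free of Bilinear Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the two-step method of Kou, Li and Wang in Banach spaces when the first derivative satisfies only a centered condition, with an arbitrary continuous nondecreasing modulus. An explicit scalar recurrence decides exactly when the method is well defined and converges uniformly over all problems with given data, and its error bounds are optimal at every step. For a center-Lipschitz constant $L_0$ and a first Newton correction of size at most $\eta$, the optimal bound on $L_0\eta$ lies between $0.142$ and $0.143$. When a non-centered condition is also available, we prove a theorem that contains the main result of Amat, Busquier, Bermúdez and Magreñán and replaces its main restriction by one with optimal constants. A variant for nondifferentiable operators is also treated.

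**Keywords:** Newton-type methods; semilocal convergence; centered hypotheses; optimal error bounds; divided differences

## 1. Introduction

Let $F:B\subset X\to Y$ be a Fréchet differentiable operator between real Banach spaces, with $B$ open. The classical third order methods for $F(x)=0$ use $F''$, which is expensive for large systems. The method of Kou, Li and Wang [1],

$$y_n=x_n+F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(x_n)^{-1}F(y_n),\tag{1}$$

has order three on smooth problems and needs only one derivative and one factorization per step. It is natural to ask how little must be assumed about $F'$ for (1) to converge.

Amat, Bermúdez, Busquier and Plaza [2] proved semilocal convergence under a condition on a divided difference, that is, on bounded linear operators with $[x,y;F](x-y)=F(x)-F(y)$ and $[x,x;F]=F'(x)$:

$$\|[x,y;F]-[u,v;F]\|\le\omega(\|x-u\|,\|y-v\|).\tag{2}$$

Amat, Busquier, Bermúdez and Magreñán [3] kept (2) and added the centered condition

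$$\|[x,y;F]-F'(x_0)\|\le\omega_0(\|x-x_0\|,\|y-x_0\|).\tag{3}$$

Their moduli $\omega_0\le\omega$ are continuous and nondecreasing, with $\omega(0,t)=\omega(t,0)=\frac12\omega(t,t)$, and likewise for $\omega_0$. Let $\|F'(x_0)^{-1}\|\le\beta$, and let $\eta$ bound both $\|y_0-x_0\|$ and $\|x_1-x_0\|$. Theorem 1 of [3] gives convergence if the least positive solution $R$ of

$$R(1-M)=\eta,\qquad M=\frac{\beta\omega_0(\eta,\eta)}{1-\beta(\omega(R,R)+\omega_0(R,R))},\tag{4}$$

satisfies $\overline{B}(x_0,R)\subset B$ and the main restriction

$$\beta\big(\omega(R,R)+2\omega_0(R,R)\big)<1.\tag{5}$$

Argyros and George [4] later studied the local convergence of methods free of bilinear operators. Sufficient semilocal conditions for related two-step and frozen schemes are given in [5–8]. For Newton's method, Gutiérrez and Hernández [9] showed that a centered condition alone can suffice. We know of no such theorem for (1), and of no proof that a semilocal criterion for (1) is optimal.

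In this paper we improve the theorem of [3] in two ways. In Section 2 we remove (2) and find the necessary and sufficient condition for uniform convergence over the class defined by a centered condition on $F'$. In Section 3 we keep a weak form of (2) and replace (5) by

$$\beta\omega_0(R,R)<3-2\sqrt2\qquad\text{or}\qquad\beta\Big(\tfrac{1+\sqrt2}{2}\,\omega(R,R)+\omega_0(R,R)\Big)<1,\tag{6}$$

together with a lower bound on $R$. Both requirements follow from (4) and (5), and neither $3-2\sqrt2$ nor $(1+\sqrt2)/2$ can be improved. Section 4 treats the derivative-free variant of [3], and Section 5 contains an example.

## 2. Semilocal Convergence Using Only a Centered Hypothesis

The first substep of (1) moves away from the solution, so much is lost by adding up the lengths of the steps. We compare $x_n$ instead with the $n$-th iterate of the chord method. The majorization of the chord iterates themselves is classical [10,11].

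Write $\Gamma_n=F'(x_n)$. Fix $\eta,R>0$ and a continuous nondecreasing function $w:\mathbb R_+\to\mathbb R_+$ with $w(0)=0$. Let $\mathcal P(w,\eta,R)$ be the class of all problems $(F,x_0)$, in arbitrary Banach spaces, such that $\overline B(x_0,R)\subset B$ and:

- **(H1)** $\Gamma_0$ is invertible and $\|\Gamma_0^{-1}F(x_0)\|\le\eta$;
- **(H2)** $\|\Gamma_0^{-1}(F'(x)-\Gamma_0)\|\le w(\|x-x_0\|)$ for $x\in\overline B(x_0,R)$.

Condition (3) implies (H2) with $w(t)=\beta\omega_0(t,t)$. Under (H2), $F'$ need not be continuous away from $x_0$.

We use the notation

$$g(t)=\eta+\int_0^tw,\qquad c_0=0,\qquad c_{n+1}=g(c_n),\qquad \psi_n(t)=t+g(t)-2c_n.$$

Starting from $t_0=0$, and as long as $q_n:=w(t_n)<1$, define

$$s_n=t_n+\frac{\psi_n(t_n)}{1-q_n},\qquad t_{n+1}=g(s_n)+\frac{q_n\,\psi_n(s_n)}{1-q_n}.\tag{7}$$

The sequence $(c_n)$ is nondecreasing, and $c_n\le t_n\le s_n$ by induction. Put $\Delta_n=c_{n+1}-c_n$ and $\varepsilon_n=t_n-c_n$. The convergence conditions are:

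- **(K1)** $q_n<1$ and $s_n\le R$ for all $n$;
- **(K2)** $\varepsilon_n\to0$.

Under (K1), $c_n$ converges to the least fixed point $r\le R$ of $g$. Lemma 1 below gives finite tests for these conditions.

**Theorem 1.** *Let $(F,x_0)\in\mathcal P(w,\eta,R)$ and assume (K1). Then (1) is well defined, $F$ has a unique zero $x^*$ in $\overline B(x_0,r)$, and*

$$\begin{aligned}\|x_n-x_0\|&\le t_n,&\|y_n-x_0\|&\le s_n,\\ \|\Gamma_0^{-1}F(x_n)\|&\le\psi_n(t_n),&\|x_n-x^*\|&\le t_n+r-2c_n.\end{aligned}\tag{8}$$

*If (K2) also holds, then $x_n\to x^*$. The zero is unique in $\overline B(x_0,\rho)$ whenever $r<\rho\le R$ and $g(\rho)<\rho$.*

**Proof.** Replacing $F$ by $x\mapsto\Gamma_0^{-1}F(x_0+x)$ only translates the iterates. So we assume $x_0=0$ and $\Gamma_0=I$, and put $T(x)=x-F(x)$. Then $\|T'(x)\|\le w(\|x\|)$, and the mean value inequality on the segment from $z$ to $x$ gives

$$\|z\|\le c,\quad\|x-z\|\le t-c,\quad t\le R\quad\Longrightarrow\quad\|T(x)-T(z)\|\le g(t)-g(c).\tag{9}$$

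• *The chord iterates.* Let $z_0=0$ and $z_{n+1}=T(z_n)$. By (9) and induction, $\|z_n\|\le c_n$ and $\|z_{n+1}-z_n\|\le\Delta_n$. Hence $z_n$ converges to a zero $x^*$ of $F$, and

$$\|x^*-z_n\|\le r-c_n.\tag{10}$$

• *A bound for the residual.* We have $F(x)=(x-z_n)+(z_n-z_{n+1})+(T(z_n)-T(x))$. By (9),

$$\|x-z_n\|\le t-c_n,\quad t\le R\quad\Longrightarrow\quad\|F(x)\|\le\psi_n(t).\tag{11}$$

• *A bound for $\|x_n-z_n\|$.* We prove by induction that $\|x_n-z_n\|\le t_n-c_n$, which is clear for $n=0$. If it holds for $n$, then $\|x_n\|\le t_n$, so $E_n=T'(x_n)$ has norm at most $q_n$. Thus $\Gamma_n=I-E_n$ is invertible and $\|\Gamma_n^{-1}\|\le1/(1-q_n)$. By (11), $\|y_n-x_n\|\le s_n-t_n$, and so $\|y_n-z_n\|\le s_n-c_n$ and $\|y_n\|\le s_n$.

Let $v_n=\Gamma_n^{-1}F(y_n)$. By (11) again, $\|v_n\|\le\psi_n(s_n)/(1-q_n)$. Since $v_n-E_nv_n=y_n-T(y_n)$,

$$x_{n+1}=T(y_n)-E_nv_n.\tag{12}$$

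Subtracting $z_{n+1}=T(z_n)$ and using (9), we obtain

$$\|x_{n+1}-z_{n+1}\|\le g(s_n)-g(c_n)+\frac{q_n\psi_n(s_n)}{1-q_n}=t_{n+1}-c_{n+1}.$$

This completes the induction. With (10) and (11) it proves (8), and hence convergence under (K2).

• *Uniqueness.* Let $F(y^*)=0$ and $\|y^*\|\le\rho_0$, where $\rho_0=r$ or $\rho_0=\rho$. Since $g$ is convex, the sequence $\rho_{n+1}=g(\rho_n)$ is nonincreasing with limit $r$. By (9), $\|y^*-z_n\|\le\rho_n-c_n\to0$. ∎

The next theorem shows that nothing has been lost. It excludes only the trivial case $w(\eta)=0$, in which $x_1$ is already a solution when $\eta\le R$.

**Theorem 2.** *Let $w(\eta)>0$.*

1. *If (K1) fails, then (1) is not well defined for some problem in $\mathcal P(w,\eta,R)$.*
2. *If (K1) holds, then for every $n$ each right-hand side in (8) is the supremum of the left-hand side over $\mathcal P(w,\eta,R)$.*
3. *If $t_N$ is defined and $w(t_N)>1$, there is an operator satisfying (H1), and (H2) on the whole space, for which $F'(x_N)$ is singular.*

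*The examples can be taken of class $C^\infty$ in finite-dimensional $\ell^1$ spaces. In particular, (1) is well defined and converges to $x^*$ uniformly over $\mathcal P(w,\eta,R)$ if and only if (K1) and (K2) hold.*

We use one known fact: a $\Lambda$-Lipschitz map from a subset of a metric space into a compact metric tree has a $\Lambda$-Lipschitz extension to the whole space. Indeed, complete metric trees are hyperconvex [12], and hyperconvex spaces have this extension property [13].

**Proof.** Fix $N\ge0$ and a small $\delta>0$. Put $\Lambda=1+\delta$ and

$$\tilde w(t)=\Lambda^{-1}w\big((t/\Lambda-\delta)_+\big),$$

so that $\tilde w(\eta)>0$. In the first four steps, $g,c_n,\psi_n,t_n,s_n,\Delta_n,\varepsilon_n$ are built from $\tilde w$, with $q_n=\min\{\tilde w(t_n),1-\delta\}$ in (7). They are defined for all $n$. Moreover, $q_0=0$ and every $\Delta_n$ is positive.

• *The orbit.* Let $X$ be the $\ell^1$ space with unit basis $a_0,\dots,a_N,b_0,\dots,b_{N+1}$. Let $C_n$ be the convex cone generated by $b_n$, $-a_n$ and $-b_{n+1}$. Let $\ell_n$ be the functional equal to $1$ on these three vectors and to $0$ on the other basis vectors. Then $\|\ell_n\|=1$, and $\ell_n(v)=\|v\|$ on $C_n$.

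Put $z_n=\sum_{k<n}\Delta_ka_k$ for $n\le N+1$. For $n\le N$ put

$$\begin{aligned}x_n&=z_n+\varepsilon_nb_n,\qquad y_n=x_n+u_n,\\ u_n&=\varepsilon_nb_n-\Delta_na_n-\big(g(t_n)-c_{n+1}+q_n(s_n-t_n)\big)b_{n+1}.\end{aligned}$$

Both $x_n-z_n$ and $u_n$ lie in $C_n$, and $\|u_n\|=\psi_n(t_n)+q_n(s_n-t_n)=s_n-t_n$. For $n\le N$ we call $z_n,x_n,y_n$ the *nodes* of index $n$.

• *The nodes lie on a tree.* Let $\mathcal T$ be the segment $[0,c_N]$ with a branch of length $s_n-c_n$ attached at $c_n$, for each $n\le N$. We give it the path metric and call the distance to $0$ the height. Let $\pi$ send $z_n,x_n,y_n$ to the points of the $n$-th branch of heights $c_n,t_n,s_n$.

The map $\pi$ preserves distances. For nodes of equal index, this holds because the norm is additive on $C_n$. For nodes $\xi,\xi'$ of indices $n<m$, write

$$\xi-\xi'=(\xi-z_n)-\sum_{k=n}^{m-1}\Delta_ka_k-(\xi'-z_m).$$

Two of these three terms can share only the coordinate $a_n$ or, if $m=n+1$, the coordinate $b_{n+1}$. All contributions to those coordinates are nonpositive. So the three norms add, and their sum is the distance in $\mathcal T$.

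Define $\gamma:\mathcal T\to X$ at a point of height $t$ by

$$\gamma=\begin{cases}z_{n+1}+(g(t)-c_{n+1})\,a_{n+1}&\text{on the segment }[c_n,c_{n+1}],\ n<N,\\ z_{n+1}+(g(t)-c_{n+1})\,b_{n+1}&\text{on the $n$-th branch.}\end{cases}$$

This map is continuous and has speed $\tilde w(t)$ at height $t$.

• *The operator.* Choose $\sigma\in(0,\delta/2)$ so small that the closed $\sigma$-balls about distinct nodes are disjoint and that $\pi$, extended as a constant on each ball, is $\Lambda$-Lipschitz. Extend it to a $\Lambda$-Lipschitz map $\pi:X\to\mathcal T$. The height of $\pi(x)$ is at most $\Lambda\|x\|$, so $\gamma\circ\pi$ is $\Lambda\tilde w(\Lambda t)$-Lipschitz on $\overline B(0,t)$.

Let $\chi_n(v)$ be the median of the three numbers $\ell_n(v)$ and $\pm(\sigma-\|v\|)_+$. This function is $1$-Lipschitz, equals $\ell_n(v)$ for $\|v\|\le\sigma/2$, and vanishes for $\|v\|\ge\sigma$. Put

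$$T_1(x)=\gamma(\pi(x))-\sum_{n=0}^Nq_n\,\chi_n(x-x_n)\,b_{n+1}.$$

On the $\sigma$-ball about $x_n$, the first term is constant and $q_n\le\tilde w(t_n)\le\tilde w(\|x\|+\sigma)$. Hence $T_1$ is Lipschitz, and $\|T_1'(x)\|\le\Lambda\tilde w(\Lambda(\|x\|+\sigma))$ almost everywhere.

Let $T$ be the convolution of $T_1$ with a smooth even probability density supported in $\overline B(0,\sigma/4)$. Then $T$ is $C^\infty$, and

$$\|T'(x)\|\le\Lambda\tilde w\big(\Lambda(\|x\|+2\sigma)\big)\le w(\|x\|)\qquad(x\in X).$$

Since $T_1$ is affine within distance $\sigma/2$ of each node, $T=T_1$ near the nodes. Therefore

$$\begin{aligned}T(z_n)&=z_{n+1},&T(x_n)&=z_{n+1}+(g(t_n)-c_{n+1})b_{n+1},\\ E_nv:=T'(x_n)v&=-q_n\ell_n(v)b_{n+1},&T(y_n)&=z_{n+1}+(g(s_n)-c_{n+1})b_{n+1}.\end{aligned}$$

Thus $F=I-T$ satisfies (H1) at $x_0=0$, with $\Gamma_0=I$, and satisfies (H2) on all of $X$.

• *The method follows the orbit.* We have

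$$(I-E_n)u_n=u_n+q_n(s_n-t_n)b_{n+1}=x_n-T(x_n)=F(x_n).$$

So the first substep takes $x_n$ to $y_n$, and $\|F(x_n)\|=\psi_n(t_n)$. Next,

$$F(y_n)=(y_n-z_n)-\Delta_na_n-(g(s_n)-c_{n+1})b_{n+1},$$

which gives $\ell_n(F(y_n))=\psi_n(s_n)$. Since $\ell_n\circ E_n=q_n\ell_n$, the vector $v_n=(I-E_n)^{-1}F(y_n)$ satisfies $\ell_n(v_n)=\psi_n(s_n)/(1-q_n)$. By (12) and (7), the second substep produces $z_{n+1}+\varepsilon_{n+1}b_{n+1}$, which is $x_{n+1}$.

• *Conclusion.* We now mark the sequences built from $\tilde w$ with tildes. If $w(t_n)<1$ for $n<N$, then $\tilde c_n\to c_n$ and $\tilde t_n\to t_n$ for $n\le N$ as $\delta\to0$. If $w(t_N)<1$, then $\tilde s_N\to s_N$. Otherwise $\tilde s_N\to\infty$, because $\tilde q_N\to1$ and $\psi_N(t_N)\ge\Delta_N>0$.

For part 1, let $N$ be the first index at which (K1) fails. For small $\delta$ we have $\|y_N\|=\tilde s_N>R$. Restrict $F$ to the open ball of radius $\tilde s_N$, which contains $\overline B(0,R)$ but not $y_N$.

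For part 2, take $N\ge n$. The first three quantities in (8) equal $\tilde t_n$, $\tilde s_n$ and $\tilde\psi_n(\tilde t_n)$. By (10),

$$\|x_n-x^*\|\ge\|x_n-z_N\|-(r-c_N)=\tilde t_n+\tilde c_N-2\tilde c_n-(r-c_N).$$

Let $\delta\to0$ and then $N\to\infty$.

For part 3, we have $\tilde w(\tilde t_N)>1$ for small $\delta$. We may therefore carry out the construction with $\tilde q_N=1$, $\tilde s_N=\tilde t_N$ and $y_N=x_N$. The method reaches $x_N$, and $F'(x_N)b_{N+1}=0$. ∎

To test (K1) and (K2), define for $c,\Delta,\varepsilon\ge0$

$$q=w(c+\varepsilon),\qquad S=\varepsilon+\frac{\varepsilon+\Delta+\int_c^{c+\varepsilon}w}{1-q},\qquad \Phi(c,\Delta,\varepsilon)=\frac{q(S+\Delta)+\int_c^{c+S}w}{1-q},$$

with $S=\Phi=\infty$ if $q\ge1$. Then (7) reads

$$s_n=c_n+S(c_n,\Delta_n,\varepsilon_n),\qquad\varepsilon_{n+1}=\Phi(c_n,\Delta_n,\varepsilon_n).$$

Both $S$ and $\Phi$ are nondecreasing in each variable, and continuous where finite. The mean of $w$ over $[c,c+t]$ is nondecreasing in $t$. Hence $\Phi(c,0,\varepsilon)/\varepsilon$ is nondecreasing in $\varepsilon$, and for $w(c)<1$ its limit at $\varepsilon=0$ is $4w(c)/(1-w(c))^2$.

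**Lemma 1.** *Suppose that $t_N$ is defined.*

1. *If $g$ has a least fixed point $r$ and $\Phi(r,\Delta_N,\varepsilon)<\varepsilon$ for some $\varepsilon\ge\varepsilon_N$, then (K1) and (K2) hold for every $R\ge\max\{s_0,\dots,s_{N-1},\,r+S(r,\Delta_N,\varepsilon)\}$.*
2. *If $\Phi(c,0,\varepsilon)>\varepsilon$ for some $0\le c\le c_N$ and $0<\varepsilon\le\varepsilon_N$, then $(t_n)$ terminates or is unbounded.*

**Proof.** In the first case $w(r)<1$, so $\Delta_n$ decreases to $0$. By induction, $\varepsilon_n\le\varepsilon$ for $n\ge N$, which gives (K1). The number $\lambda=\limsup\varepsilon_n$ satisfies $\lambda\le\Phi(r,0,\lambda)\le\lambda\,\Phi(r,0,\varepsilon)/\varepsilon$, so $\lambda=0$.

In the second case, induction gives $\varepsilon_{n+1}\ge\varepsilon_n\Phi(c,0,\varepsilon)/\varepsilon$ for $n\ge N$, as long as the sequence is defined. ∎

**Corollary 1.** *Let $w$ be strictly increasing and unbounded, and consider operators satisfying (H1), and (H2) on the whole space. There is $\eta^*\in(0,\infty)$ with the following properties. If $\eta<\eta^*$, then (1) converges to a zero for every such operator. If $\eta>\eta^*$, then (1) reaches a singular derivative for some such operator of class $C^\infty$.*

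**Proof.** Since $\Delta_0=\eta$ and $\Delta_{n+1}=\int_{c_n}^{c_n+\Delta_n}w$, the numbers $\Delta_n,c_n,\varepsilon_n,s_n$ are nondecreasing in $\eta$. So the values of $\eta$ for which (K1) and (K2) hold with some $R$ form an interval. Let $\eta^*$ be its supremum. It is finite because $t_1\ge\eta$. It is positive by Lemma 1(1) with $N=0$, because $\Phi(0,0,\varepsilon)<\varepsilon$ for small $\varepsilon>0$ and $r\to0$ as $\eta\to0$. Theorem 1 gives the first assertion.

Let $\eta^*<\eta_1<\eta_2$, and suppose that $w(t_n(\eta_2))<1$ for all $n$. For $n\ge1$,

$$t_n(\eta_1)\le t_n(\eta_2)-(\eta_2-\eta_1)<w^{-1}(1)-(\eta_2-\eta_1).$$

So (K1) holds at $\eta_1$ for some $R$, and (K2) must fail there. Put $r_i=\lim c_n(\eta_i)$, so that $r_1<r_2$. Then $\lambda=\limsup\varepsilon_n(\eta_1)$ satisfies $0<\lambda\le\Phi(r_1,0,\lambda)<\infty$.

Since $\Phi(c,0,\lambda)$ is strictly increasing in $c$, there are $c\in(r_1,r_2)$ and $\varepsilon\in(0,\lambda)$ with $\Phi(c,0,\varepsilon)>\varepsilon$. For some $N$ we have $c_N(\eta_2)\ge c$ and $\varepsilon_N(\eta_2)\ge\varepsilon_N(\eta_1)\ge\varepsilon$. This contradicts Lemma 1(2).

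Thus every $\eta_2>\eta^*$ has an index $N\ge1$ with $w(t_N(\eta_2))\ge1$. For each $N$, equality holds for at most one $\eta_2$. Choose $\eta_2\in(\eta^*,\eta)$ outside this countable set and apply Theorem 2(3). ∎

At $\eta=\eta^*$, Theorem 2 characterizes uniform convergence. If that fails, we make no claim about individual problems.

## 3. Semilocal Convergence Using Both Hypotheses

We now add a non-centered condition. It is needed only at short distances, and by the mean value inequality it is automatic for $p=2q$.

**Theorem 3.** *Assume (H1), $\eta\le R$ and $\overline B(x_0,R)\subset B$. Let $q\in[0,1)$ and $p,\nu,\eta_1\ge0$, and put $e=2\nu/(1-q)$. Assume that:*

1. *$\|\Gamma_0^{-1}(F'(x)-\Gamma_0)\|\le q$ on $\overline B(x_0,R)$.*
2. *$\|x_1-x_0\|\le\eta_1$, and $\|\Gamma_0^{-1}(F(x)-F(x_0))-(x-x_0)\|\le\nu$ at the two points $x=x_0\pm\Gamma_0^{-1}F(x_0)$.*
3. *$\|\Gamma_0^{-1}(F(y)-F(x)-F'(x)(y-x))\|\le p\|y-x\|$ for all $x,y\in\overline B(x_0,R)$ with $\|y-x\|\le\sqrt2\,e$.*

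*If*

$$\kappa:=\frac{\min\{p,2q\}}{1-q}<\sqrt2-1\tag{13}$$

*and*

$$\max\Big\{\eta_1+(1+\kappa)e,\ \ \eta+\big(\tfrac12+\kappa(2+\kappa)^2\big)e\Big\}\le R,\tag{14}$$

*then (1) is well defined, $x_n$ and $y_n$ remain in $\overline B(x_0,R)$, and $x_n$ converges to the only zero $x^*$ of $F$ in that ball. Moreover, $\|x_n-x^*\|\le\big(\kappa(2+\kappa)\big)^{n-1}e$ for $n\ge1$.*

**Proof.** Normalize as in Theorem 1. The map $T$ is a $q$-contraction on $\overline B(0,R)$, and $z_1=T(0)$ satisfies $\|T(z_1)-z_1\|\le\nu$. So $T$ maps $\overline B(z_1,e/2)\subset\overline B(0,R)$ into itself. Its fixed point $x^*$ is the only zero of $F$ in $\overline B(0,R)$, and $\|x^*\|\le\eta+e/2$. By (12), $x_1=T(y_0)$. Hence $\|x_1-z_1\|\le\nu$ and $\|x_1-x^*\|\le e$.

Put $D_n(y)=F(y)-F(x_n)-\Gamma_n(y-x_n)$. As in the usual local analysis, (1) gives

$$y_n-x_n=x_n-x^*-\Gamma_n^{-1}D_n(x^*),\qquad x_{n+1}-x^*=\Gamma_n^{-1}\big(D_n(x^*)-D_n(y_n)\big).\tag{15}$$

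If $x_n,y\in\overline B(0,R)$ and $\|y-x_n\|\le\sqrt2e$, then $\|\Gamma_n^{-1}D_n(y)\|\le\kappa\|y-x_n\|$ by hypotheses 1 and 3.

By (13), $\lambda=\kappa(2+\kappa)<1$. Suppose that $x_n\in\overline B(0,R)$ and $\|x_n-x^*\|\le e_n:=\lambda^{n-1}e$. The first identity in (15) gives $\|y_n-x_n\|\le(1+\kappa)e_n\le\sqrt2e$. Therefore $\|y_n\|\le\eta_1+(1+\kappa)e$ if $n=1$, and $\|y_n\|\le\eta+e/2+(2+\kappa)\lambda e$ if $n\ge2$. In both cases $\|y_n\|\le R$ by (14). The second identity gives

$$\|x_{n+1}-x^*\|\le\kappa e_n+\kappa(1+\kappa)e_n=e_{n+1},$$

and so $\|x_{n+1}\|\le\eta+e/2+\lambda e\le R$. ∎

Under (2) and (3), with $\sqrt2e\le R$, we may take $q=\beta\omega_0(R,R)$ and $p=\beta\omega(0,R)=\frac12\beta\omega(R,R)$. Then (13) is exactly (6).

**Corollary 2.** *The hypotheses of [3, Theorem 1] imply those of Theorem 3, with the same $R$.*

**Proof.** Take $p$ and $q$ as above, and put $m=\beta\omega_0(\eta,\eta)$, $\nu=m\eta/2$ and $\eta_1=\eta$. Hypotheses 1 and 2 follow from (3). By (5), $m\le q<1/3$ and $p<\frac12-q$. Hence $e=m\eta/(1-q)<R/2$, and hypothesis 3 follows from (2).

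If $q\le1/6$, then $\kappa\le2q/(1-q)\le2/5$. Otherwise $\kappa\le(\frac12-q)/(1-q)\le2/5$. So (13) holds. Since $\kappa\le p/(1-q)$, equation (4) gives

$$R-\eta=\frac{mR}{1-q-2p}\ge\frac{e}{1-2\kappa}.$$

Now (14) follows from $(1+\kappa)(1-2\kappa)\le1$ and

$$\big(\tfrac12+\kappa(2+\kappa)^2\big)(1-2\kappa)=\tfrac12+3\kappa-4\kappa^2-7\kappa^3-2\kappa^4<1.$$

The last inequality is clear for $\kappa\le1/6$. For $\kappa\ge1/6$, the polynomial is at most $\frac12+3\kappa-5\kappa^2\le\frac{19}{20}$. ∎

**Proposition 1.** *Let $0<q<1$ and $p>0$ be such that $\kappa>\sqrt2-1$. There is a $C^\infty$ function $F:\mathbb R\to\mathbb R$ that satisfies every hypothesis of Theorem 3 except (13), and for which (1) falls into a cycle of period two. If $p>q$, then $F$ can be chosen to satisfy (2) and (3) as well, with $\beta=1$, $\omega(R,R)=2p$ and $\omega_0(R,R)=q$.*

**Proof.** Let $a=1-q$ and $k=\min\{p,2q\}$, so that $a<\sqrt2a<a+k\le1+q$. Choose an odd $C^\infty$ function $\varphi$ on $[-7,7]$ with $a\le\varphi'\le a+k$, with $\varphi'=a$ near $\pm1$ and for $|t|\ge3$, and with

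$$\varphi(1)=\sqrt2\,a,\qquad\varphi(1+\sqrt2)=(2+\sqrt2)a.$$

This is possible because the mean slope required on $[0,1]$ and on $[1,1+\sqrt2]$ is $\sqrt2a$. Applied to $\varphi$, method (1) sends $1$ to $-1$ and $-1$ to $1$.

Extend $\varphi$ smoothly to $\mathbb R$ so that $|\varphi'-1|\le q$ everywhere, $|\varphi''|\le p/4$ for $|t|\ge3$, and $\varphi(t)=t-1$ for large $|t|$. To do so, move the slope slowly to $1$, and correct the additive constant by a long excursion of the slope slightly above or below $1$. If $p>q$, then $a<1<a+k$, and we keep $a\le\varphi'\le a+k$ everywhere. In every case, $\varphi'$ varies by at most $p$ on each interval of length $4$.

For small $\epsilon>0$, put $F(x)=\epsilon\varphi(1+(x-1)/\epsilon)$, $x_0=0$ and $R=2$. Then $F(x)=x-1$ for $x\le1/2$. So $x_1=1$, and the iterates alternate between $1$ and $1-2\epsilon$. We may take $\eta=\eta_1=1$ and $\nu=\sqrt2a\epsilon$, which gives $\sqrt2e=4\epsilon$. Thus hypotheses 1–3 and (14) hold.

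If $p>q$, put $\theta(t)=\min\{1,Kt\}$, where $K\ge\max\{4,\sup|F''|/p\}$, and

$$\omega(s,t)=p(\theta(s)+\theta(t)),\qquad\omega_0(s,t)=\tfrac q2(\theta(s)+\theta(t)).$$

Then (2) holds because the oscillation of $F'$ is at most $p$ and $|F''|\le pK$. Condition (3) is clear when $|x|,|y|\ge1/4$ and when $|x|,|y|\le1/2$. In the remaining case $|x-y|\ge1/4$, so $|[x,y;F]-1|=O(\epsilon)$, while the right-hand side of (3) is at least $q/2$. ∎

Take $p=2q$ with $q$ slightly above $3-2\sqrt2$, and then $q=1/4$ with $p$ slightly above $\frac34(\sqrt2-1)$. These choices show that the two constants in (6) are optimal under conditions (2) and (3) themselves.

**Remark 1.** Let $\beta\omega(s,t)=\beta\omega_0(s,t)=L(s+t)/2$. Then (4) forces $L\eta=LR(1-2LR)/(1-LR)\le3-2\sqrt2=0.171\ldots$. The identities (15) give convergence for $L\eta\le0.41$, provided that $\overline B(x_0,0.95/L)\subset B$.

To see this, normalize as before, with $L=1$ and $\eta=0.41$. Then $\|D_n(y)\|\le\|y-x_n\|^2/2$ and $\|\Gamma_n^{-1}\|\le1/(1-\|x_n\|)$. Estimates (9) and (10), which need only $r\le R$, give $\|x^*\|\le0.576$, $\|x_1\|\le0.495$ and $\|x_1-x^*\|\le0.25$. By (15), $\|y_1-x_1\|\le0.312$ and $\|x_2-x^*\|\le0.159$. Whenever $d=\|x_n-x^*\|\le0.159$, we have $\|\Gamma_n^{-1}\|d\le0.6$. Hence $\|y_n-x_n\|\le1.3d$, $\|y_n\|<0.95$ and $\|x_{n+1}-x^*\|\le0.807d$.

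## 4. The Variant with Divided Differences

For $X=Y$ and a possibly nondifferentiable $F$, the following scheme is considered in [3]:

$$\begin{aligned}\Upsilon_n&=[x_n-\alpha_nF(x_n),\,x_n+\alpha_nF(x_n);F],\\ y_n&=x_n+\Upsilon_n^{-1}F(x_n),\qquad x_{n+1}=y_n-\Upsilon_n^{-1}F(y_n).\end{aligned}\tag{16}$$

The parameters are chosen so that $\|\alpha_nF(x_n)\|\le\tau$, a given tolerance. In this section $w$ is continuous and nondecreasing, and $w(0)>0$ is allowed.

**Theorem 4.** *Let $F$ have a divided difference on $\overline B(x_0,R+\tau)\subset B$. Assume that:*

1. *$\Upsilon_0$ is invertible and $\|\Upsilon_0^{-1}F(x_0)\|\le\eta$.*
2. *$\|\Upsilon_0^{-1}([x,y;F]-\Upsilon_0)\|\le w(\max\{\|x-x_0\|,\|y-x_0\|\})$ on that ball.*
3. *The sequences (7), computed with $q_0=0$ and $q_n=w(t_n+\tau)$ for $n\ge1$, satisfy (K1) and (K2).*

*Then all conclusions of Theorem 1 hold for (16), with $\Upsilon_0$ in place of $\Gamma_0$.*

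**Proof.** Take $x_0=0$ and $T(x)=x-\Upsilon_0^{-1}F(x)$. Then $\|T(x)-T(y)\|\le w(\max\{\|x\|,\|y\|\})\|x-y\|$. Applying this on finer and finer partitions of a segment gives (9). If $\|x_n\|\le t_n$, then $E_n=I-\Upsilon_0^{-1}\Upsilon_n$ has norm at most $q_n$, and $\Upsilon_n^{-1}F(x)=(I-E_n)^{-1}(x-T(x))$. The proof of Theorem 1 uses no other properties of $T$ and $E_n$. ∎

For constant $w\equiv q<1$, we have $\Delta_n=q^n\eta$ and $\varepsilon_{n+1}=4q(1-q)^{-2}\varepsilon_n+O(q^n)$. So if $q<3-2\sqrt2$, hypothesis 3 holds for every $\eta$ once $R$ is large enough. This constant is optimal. The function of Proposition 1 with $p=2q$ is affine near every $x_n$, so (16) follows the same cycle when the $\alpha_n$ are small.

## 5. Numerical Example

We first locate the threshold for $w(t)=L_0t$. By scaling, $\eta^*=h^*/L_0$ for an absolute constant $h^*$. For $L_0=1$, recurrence (7) gives the following rounded values.

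| | $\eta=0.142$ | | | $\eta=0.143$ | | |
|---|---|---|---|---|---|---|
| $n$ | $c_n$ | $t_n$ | $s_n$ | $c_n$ | $t_n$ | $s_n$ |
| 1 | 0.142000 | 0.152082 | 0.177611 | 0.143000 | 0.153225 | 0.179162 |
| 2 | 0.152082 | 0.166989 | 0.189519 | 0.153225 | 0.168497 | 0.191641 |
| 3 | 0.153564 | 0.169042 | 0.190946 | 0.154739 | 0.170797 | 0.193596 |
| 4 | 0.153791 | 0.169191 | 0.190762 | 0.154972 | 0.171186 | 0.193982 |

For $\eta=0.142$, we have $r<0.15384$, $\Delta_4<0.00004$ and $\varepsilon_4<0.0155$, and

$$\Phi(0.15384,\,0.00004,\,0.0155)=0.01532\ldots<0.0155.$$

So Lemma 1(1) applies with $R=0.192$. For $\eta=0.143$, we have $c_4>0.1549$ and $\varepsilon_4>0.0162$, and

$$\Phi(0.1549,\,0,\,0.0162)=0.01622\ldots>0.0162.$$

So Lemma 1(2) applies. These strict inequalities persist under small changes of $\eta$, and therefore

$$0.142<h^*<0.143.$$

In particular, *(H1) and (H2) with $w(t)=L_0t$, $R=0.192/L_0$ and $L_0\eta\le0.142$ imply the convergence of (1).*

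Now consider, in $C[0,1]$ with the maximum norm, the equation

$$F(x)(s)=x(s)-3\int_0^1G(s,t)f(x(t))\,dt=0,\qquad f(\xi)=1+\int_0^\xi u\cos(ku)\,du,$$

where $G(s,t)=\min\{s,t\}(1-\max\{s,t\})$ and $k>0$. Take $x_0=0$. Since $\max_s\int_0^1G(s,t)\,dt=1/8$, we have $\Gamma_0=I$ and may take $\eta=L_0=3/8$. Thus $L_0\eta=0.140625$, and (1) converges for every $k$.

For $k\ge200$, no choice of $\beta,\eta,\omega,\omega_0$ satisfies the hypotheses of [3, Theorem 1]. Suppose that one did. Then $\beta\ge1$ and $h:=L_0\eta\ge9/64$. Put $d=L_0\pi/k<0.006$. We have $f'(j\pi/k)=(-1)^jj\pi/k$. Comparing $F'$ at the constant functions $0$, $(j-1)\pi/k$ and $j\pi/k$, with $j$ as large as the ball allows, gives

$$\beta\omega_0(t,t)\ge L_0t-d\quad(t\le R),\qquad\beta\omega(R,R)\ge2L_0R-3d.$$

By (4), $0<M<1$ and $L_0R=h/(1-M)$. The definition of $M$ and the Cauchy–Schwarz inequality then give

$$1\ge\frac{3h}{1-M}+\frac{h-d}{M}-4d\ge\big(\sqrt{3h}+\sqrt{h-d}\big)^2-4d>1.033-0.024>1,$$

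a contradiction.
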